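# Gaussian Fluctuations of Spatial Bike Sharing Systems with Periodic Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** Most bike trips are short, and demand follows a daily cycle. We study the finite capacity bike sharing model of Tao and Pender with both features. The $N$ stations form a two-dimensional torus with a repeating pattern of capacities and periodic demand rates. Trip times are exponential, and routing is translation invariant, symmetric, of finite range and positive definite. The empirical measure then obeys no closed equation, and no formula for the periodic steady state is known. We prove that in this steady state the proportions of stations with $k$ bikes converge to a periodic limit. If there are $\gamma+o(N^{-1/2})$ bikes per station, their fluctuations around this limit satisfy a functional central limit theorem. No rate is assumed to be small. We also prove that the spatial fluctuations of the fleet converge, in finite dimensional distributions, to an Ornstein–Uhlenbeck process with variance $\theta(\gamma)/\theta'(\gamma)$, where $\theta(\gamma)$ is the mean number of trips per station per day.

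## 1 Introduction

The operator of a bike sharing system wants to know how many stations will be empty or full at each hour, and how much these numbers vary. Tao and Pender [21] answer this with a mean field limit and a central limit theorem. Their proof requires the destination of a trip to be independent of its origin, and they point out that otherwise the problem becomes infinite dimensional. They close by asking for a better understanding of periodic demand and for a spatial model.

The two questions are hardest together. With constant demand, the steady state has product form for any routing. With destinations independent of origins, time-varying demand can be handled by ordinary differential equations. With local trips and periodic demand, neither tool applies. It is not even clear that fluctuations have order $N^{-1/2}$: bikes are conserved, so the system remembers each trip for a long time, and these effects might accumulate.

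We show that the central limit theorem survives. The main estimate says that one trip changes the expected number of empty stations $\tau$ days later by at most $\tau^{-1/2-c}$, outside rare configurations. Diffusion alone suggests $\tau^{-1/2}$, whose square is not integrable, so the gain $c>0$ is essential.

### 1.1 Main Contributions of Paper

Our results concern the periodic steady state of the planar model of Section 3. It has a repeating pattern of stations, exponential trip times, and symmetric, finite range, positive definite routing.

- We prove a law of large numbers for the empirical measure (Theorem 4.1).
- We prove a functional central limit theorem centered at this limit, when the fleet size per station converges faster than $N^{-1/2}$ (Theorem 5.1).
- We identify the finite dimensional limits of the spatial fluctuations of the fleet. Their variance and relaxation rates are determined by the routing and by the trip rate as a function of fleet size (Theorem 6.1).

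### 1.2 Organization of Paper

Section 2 reviews earlier work, and Section 3 presents the model. Sections 4 and 5 contain the law of large numbers and the central limit theorem. Section 6 treats spatial fluctuations, and Sections 7 and 8 discuss uses and open questions. The Appendix proves the supporting estimates.

## 2 History and Literature Review

George and Xia [11] model vehicle sharing as a closed queueing network. Fricker and Gast [8] and Fricker, Gast and Mohamed [9] develop the finite capacity mean field model whose fluctuations are found in [21]. Fricker and Tibi [10] treat general routing through the product form, and explicitly leave aside the daily cycle. Mohamed [18] proves a finite horizon law of large numbers for a spatial model in which trips are as long as the city, so that each station still exchanges bikes with all the others.

With short trips the system is a conservative lattice gas. Fluctuation theory for such systems usually starts from an explicit invariant measure, as in Brox and Rost [5], or from an explicit product approximation, as in Jara and Menezes [13] and Landim and Sethuraman [15]. Here the periodic forcing has order one at every station, and we have no such reference measure. The number of empty stations is also a nonlinear, non-conserved quantity observed at a fixed time. We know of no earlier central limit theorem for it in this setting.

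Our proof borrows several ideas. Fluctuations of gradient interface models are obtained by homogenizing the linearized dynamics in [19, 12, 2]. We do the same with a second class particle, which we call an extra bike. Our energy inequality is related to the duality estimate of Pierre and Schmitt [20]. We use the environment seen from the particle as in Lawler [17] and Kozlov [14], a level set iteration in the style of De Giorgi, and the iteration over scales of Avellaneda and Lin [3]. The Fourier bound on matchings follows Bobkov and Ledoux [4].

## 3 Bike-Sharing Queueing Model

There are $M$ bikes and $N=L^2$ stations, indexed by $\mathbb T=(\mathbb Z/L\mathbb Z)^2$. Customers arrive at station $x$ as a Poisson process of rate $\lambda_x(t)$ and are lost if it is empty. A trip from $x$ lasts an exponential time of rate $\mu$ and ends at $y$ with probability $p(y-x)$. If $y$ is full, a new trip starts from $y$.

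| Symbol | Meaning |
|---|---|
| $K_x$, $K$ | capacity of $x$, largest capacity |
| $X_x$ | number of bikes docked at $x$ |
| $U_x$ | number of bikes whose current trip began at $x$ |
| $\xi=(X_x,U_x)_x$ | a configuration |
| $\xi(x)$, $\xi(B)$ | $X_x+U_x$, and its sum over $x\in B$ |
| $\gamma_N$ | $M/N$ |
| $P$, $\Gamma$ | convolution with $p$, covariance matrix of $p$ |

**Assumption 3.1.** The data $K_x,\lambda_x,\mu,p$ do not depend on $N$, and the following hold.

1. $K_x\ge1$, and $\lambda_x\ge 0$ is bounded and measurable, has period $1$, and has positive integral. Both are invariant under shifts of $x$ by $q\mathbb Z^2$, where $q$ is fixed and divides $L$.
2. $p$ is symmetric, its support is finite and generates $\mathbb Z^2$, and its Fourier transform $\hat p$ is strictly positive.
3. $\gamma_N\to\gamma\in(0,\infty)$.

Condition 2 holds for Gaussian or exponential decay with distance, cut off at a large enough radius. We call shifts by $q\mathbb Z^2$ *cell shifts*, and the corresponding $q\times q$ squares *cells*.

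Constants $C,c>0$ may depend on the data and on $\gamma$. They are uniform once $N$ is large and $\gamma_N$ is close to $\gamma$. We write $O(R^{-\infty})$ for a quantity that is $O(R^{-n})$ for every $n$. Estimates stated from time $0$ hold uniformly from any starting time.

### 3.1 Intractability of the Empirical Measure

The empirical measure is
$$Y^N_t(k)=\frac1N\sum_x\mathbf 1\{X_x(t)=k\},\qquad 0\le k\le K .$$
Bikes reach station $x$ at rate $\mu(PU)_x$. This rate remains random as $N\to\infty$ and is not a function of $Y^N$. We therefore study how the full system responds to one additional bike.

### 3.2 An Extra Bike

The state $z$ of a bike is its position (its station, or the origin of its trip) together with a label, docked or riding. In distances and moments, $z$ stands for the position. Let $\xi\oplus z$ be $\xi$ with this bike added. A docked bike added at a full station counts as riding.

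The *environment* is a trajectory $(\xi_t)$ together with its customer arrival times. An extra bike $Z_t$ moves in it as follows. It makes trips like any other bike, and docks at its destination $y$ if $X_y<K_y$. It starts riding again when $X_y$ reaches $K_y$, or when a customer finds $X_y=0$. Checking each transition shows that $\xi_t\oplus Z_t$ is again a bike sharing system.

Give the extra bike a Poisson clock $\Pi$ of rate $\mu$, whose rings are ignored while it is docked, and a random walk $S$ with step law $p$. Both are independent of the environment. If it has completed $n(t)\le\Pi(t)$ trips, its displacement is $S_{n(t)}$. Given the environment and $\Pi$, the variable $n(t)$ is a stopping time for $S$. So the position is a martingale given the environment, and the displacement up to time $t$ is at most
$$\Delta_t=\max_{j\le\Pi(t)}|S_j|,\qquad \mathbb E\,e^{\Delta_t/\sqrt{1+t}}\le C. \tag{3.1}$$
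For fixed $t$, all exponential moments of $\Delta_t$ are finite.

Any set of bikes can be treated as extra bikes by adding them one at a time. This defines the system on $\mathbb Z^2$ for configurations of polynomial growth. It also gives *locality*: over a bounded time, distant regions evolve asymptotically independently, and large tori agree locally with $\mathbb Z^2$.

Unless stated otherwise, we extend an environment on $\mathbb T$ periodically and let the extra bike move on $\mathbb Z^2$. Let $\mathcal K_{s,t}$ be its transition kernel given the environment, and put $\rho^z_t=\delta_z\mathcal K_{0,t}$.

**Lemma 3.2.** *There is $\alpha\in(0,\frac12)$ such that, for every initial configuration and $T\ge1$,*
$$\int_T^{2T}\mathbb E\|\rho_t^z\|_2^2\,dt\le C, \tag{3.2}$$
$$\mathbb E\|\rho^z_t-\rho^{z'}_t\|_1\le C\Big(\frac{1+|z-z'|}{\sqrt t}\Big)^{\alpha}. \tag{3.3}$$
*For the laws projected to $\mathbb T$, (3.2) holds when $T\le N$, and (3.3) holds with an extra factor $e^{-ct/N}$.*

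Two configurations of $M$ bikes are joined by at most $3M$ changes of one bike: undock, move, dock. So their laws at time $t$ are within $CMe^{-ct/N}$ in total variation. There is therefore a unique *periodic regime* $(\eta_t)_{t\in\mathbb R}$, whose law is invariant under integer time shifts. By uniqueness it is invariant under cell shifts. From now on $Y^N$ refers to this regime.

### 3.3 Preliminaries on Comparison and Concentration

Call $F$ *$Q$-Lipschitz* if $\psi(z,\xi)=F(\xi\oplus z)-F(\xi)$ satisfies $|\psi|\le e^{-\operatorname{dist}(z,Q)}$. With $F_t(\xi)=\mathbb E[F(\xi_t)\mid\xi_0=\xi]$, we have
$$F_t(\xi\oplus z)-F_t(\xi)=\mathbb E\langle\rho^z_t,\psi(\cdot,\xi_t)\rangle. \tag{3.4}$$
Thus (3.1) bounds the effect of adding a bike, and (3.3) bounds the effect of moving one.

Let $Q'$ be a union of disjoint blocks $B$ of diameter $O(r)$. Pair as many bikes of $\xi$ and $\zeta$ as possible within each block. Remove the unpaired bikes of $\xi$, move the paired ones, and add the remaining bikes of $\zeta$. This gives
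$$|F_t(\xi)-F_t(\zeta)|\le C\Big(\frac r{\sqrt t}\Big)^\alpha\xi(Q')+\sum_{B\subset Q'}|\xi(B)-\zeta(B)|+C\sum_{x\notin Q'}(\xi(x)+\zeta(x))e^{-\operatorname{dist}(x,Q)/\sqrt{1+t}}. \tag{3.5}$$
If $\psi\ge0$, the upper bound on $F_t(\xi)-F_t(\zeta)$ needs only the positive parts of $\xi(B)-\zeta(B)$. If $\psi\le0$, it needs only the negative parts.

For a system of $m$ bikes and a $\mathbb T$-Lipschitz $F$, the martingale $s\mapsto\mathbb E[F(\xi_t)\mid\mathcal F_s]$ has jumps of size at most $2$. Transitions occur at rate at most $Cm$, so by (3.3) its predictable bracket is at most $V=Cm\,(t\wedge N)^{1-\alpha}$. Freedman's inequality [7] gives
$$\operatorname{Var}F(\xi_t)\le V,\qquad \mathbb P\big(|F(\xi_t)-\mathbb EF(\xi_t)|>u\big)\le2e^{-cu^2/(V+u)}. \tag{3.6}$$
Letting the starting time tend to $-\infty$ gives the same bounds in the periodic regime.

## 4 Mean Field Limit

Call $g$ *quasi-local* if $|g(\xi\oplus z)-g(\xi)|\le C_ge^{-2|z|}$ on finite configurations of $\mathbb Z^2$. It extends by limits to configurations of polynomial growth.

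**Theorem 4.1 (Law of Large Numbers).** *Under Assumption 3.1 there is a family $(\nu_t)$ of laws on configurations of $\mathbb Z^2$, depending only on $\gamma$ and the data, with the following properties.*

1. *It has period $1$ and evolves according to the dynamics. Each $\nu_t$ is invariant and ergodic under cell shifts.*
2. *If $g$ is quasi-local and $\Lambda_N\subset\mathbb T$ are squares with diverging sides, the average over $\Lambda_N$ of the cell shifts of $g(\eta_t)$ converges to $\nu_t(g)$ in $L^1$.*

*In particular $Y_t^N\to y_t$ in $L^1$, where $y_t$ is deterministic and has period $1$. Each $y_t(k)$ is $1$-Lipschitz in $\gamma$.*

*Proof.* We use Proposition 4.2(a) below. Let $\zeta^{(n)}$ be the system started at time $-n$ from independent Poisson$(\gamma)$ numbers of riding bikes. Let $g_n=\mathbb Eg(\zeta^{(n)}_t)$, computed on $\mathbb Z^2$. Write $\bar g$ for the average in the statement.

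The function $|\Lambda_N|\,|\bar g-g_n|$ is a bounded multiple of a $\Lambda_N$-Lipschitz function. By locality, $\mathbb E|\bar g(\zeta_t^{(n)})-g_n|\to0$ as $N\to\infty$. Apply (3.5) from time $-n$, with $r=n^{1/4}$ and with $Q'$ a neighborhood of $\Lambda_N$ of width $|\Lambda_N|^{1/4}$. We obtain
$$\limsup_{N\to\infty}\mathbb E|\bar g(\eta_t)-g_n|\le Cn^{-c}.$$
Hence $g_n$ is Cauchy, and $\bar g(\eta_t)$ converges in $L^1$ to its limit, which we call $\nu_t(g)$.

By shift invariance, $\mathbb Eg(\eta_t)\to\nu_t(g)$. The variables $\eta_t(x)$ have bounded moments, so $\nu_t$ is a probability law, the local limit of $\eta_t$. The transition operators preserve quasi-locality, so the dynamics pass to the limit. Letting $\Lambda_N$ grow slowly shows that spatial averages under $\nu_t$ converge to constants, which is ergodicity. Finally, couple two Poisson initial conditions by adding bikes. Each added bike changes the state of one station, which gives the Lipschitz bound. ∎

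Call a random configuration of $M$ bikes *$\beta$-spread* if, uniformly over $R\le L$ and rectangles $B$ with sides at most $R$,
$$\mathbb P\big(|\xi(B)-\gamma_N|B||>R^{2-\beta}\big)=O(R^{-\infty}).$$
All moments of $\xi(x)$ are then bounded.

**Proposition 4.2 (Bikes Stay Evenly Spread).**

*(a) There is $\beta_0>0$ such that $\eta_t$ is $\beta_0$-spread, uniformly in $t$.*

*(b) There is $\beta\in(0,\beta_0/4)$ such that a system started from a $(\beta_0/2)$-spread configuration is $2\beta$-spread, uniformly up to time $N$.*

Say that $\xi$ is *$R$-flat at $x$* if $|\xi(B)-\gamma_N|B||\le R'^{\,2-\beta}$ for every $R'\in[R,L]$ and every rectangle $B$ contained in the ball of radius $R'$ about $x$. In both cases of the proposition,
$$\mathbb P\big(\text{the system is not $R$-flat at $x$ at some time in }[t,t+1]\big)=O(R^{-\infty}). \tag{4.1}$$
To see this, take a union bound over rectangles at time $t$. By (3.1), with probability $1-O(R'^{-\infty})$, no bike visiting the ball of radius $R'$ moves more than $R'^{\,2/3}$ in unit time. The margin between $2\beta$ and $\beta$ shows that (4.1) remains true if any one bike may be deleted at each time.

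## 5 Diffusion Limit

Define $D^N_t=\sqrt N\,(Y^N_t-y_t)$.

**Theorem 5.1 (Functional Central Limit Theorem).** *Under Assumption 3.1, the periodic regime satisfies*
$$\sup_t|\mathbb EY^N_t-y_t|\le C|\gamma_N-\gamma|+CN^{-1/2-c}. \tag{5.1}$$
*If also $\sqrt N(\gamma_N-\gamma)\to0$, then $D^N$ converges in distribution in $\mathbb D(\mathbb R_+,\mathbb R^{K+1})$, with the $J_1$ topology, to a continuous centered Gaussian process $D$. The law of $D$ is invariant under integer time shifts, and its covariance is (5.6).*

The proof rests on four propositions:

1. The extra bike makes trips at a deterministic long-run rate.
2. Its law therefore smooths out almost as fast as that of a random walk.
3. What it sees around itself forgets the initial configuration at a polynomial rate.
4. The influence of one transition is therefore square integrable in time.

**Proposition 5.2 (Trip Rate).** *There is $v=v(\gamma)>0$ with the following property. For each $\delta>0$ there is $T_0$ such that, if $N$ is large, $\gamma_N$ is close to $\gamma$, $T_0\le T\le L$, and $\xi_0$ is $\sqrt T$-flat at $Z_0$, then $\mathbb E|n(T)/T-v|\le\delta$.*

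Fix a small $\varepsilon>0$, chosen in the Appendix, and a horizon $\tau\in[1,N^2]$. Let $\pi(\xi)$ be the probability that the system started from $\xi$ fails to be $\tau^\varepsilon$-flat, at some station within distance $\tau$ of the origin, at some time up to the horizon. We write $\mathrm{err}$ for any quantity bounded by
$$\tau^C\pi(\xi)^c+O(\tau^{-\infty}).$$
By the Markov property and Jensen's inequality, the expectation of such a term at a later time is again such a term.

Call a random configuration *admissible* if it is the periodic regime, or if it is $(\beta_0/2)$-spread and $\tau\le N$. By (4.1), all moments of $\mathrm{err}$ are then $O(\tau^{-\infty})$. This also holds for the maximum over all ways of deleting one bike, since that bike can be restored as an extra bike.

Apply Proposition 5.2 on consecutive intervals of length between $\tau^{2\varepsilon}$ and $2\tau^{2\varepsilon}$. For $\tau^{2\varepsilon}\le t\le\tau$ and $|Z_0|\le\tau/2$, optional stopping gives
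$$\mathbb E|S_{n(t)}-S_{\lfloor vt\rfloor}|^2\le C\,\mathbb E|n(t)-\lfloor vt\rfloor|\le o(1)\,t+\mathrm{err}, \tag{5.2}$$
where $o(1)\to0$ as $\tau,N\to\infty$ and $\gamma_N\to\gamma$.

Put $\|w\|_{[R]}=\sum_z(1+|z|^2/R^2)|w(z)|$.

**Proposition 5.3 (Smoothing).** *Let $w_0$ be a signed measure with total mass zero, first moment $\mathfrak m=\sum_z z\,w_0(z)$, and $\|w_0\|_{[1]}\le1$. Put $w_t=w_0\mathcal K_{0,t}$. For $1\le t\le\tau$ and $z$ at the origin,*
$$\mathbb E\|w_t\|_{[\sqrt t]}\le\frac{C|\mathfrak m|}{\sqrt t}+\frac{C\tau^{3\varepsilon}}t+\mathrm{err}, \tag{5.3}$$
$$\mathbb E\|\rho^z_t\|_2^2\le\frac{C\tau^{3\varepsilon}}t+\mathrm{err}. \tag{5.4}$$
*The same bounds hold about any center within distance $\tau/4$ of the origin.*

**Proposition 5.4 (Loss of Memory).** *Let $|\psi(z,\xi)|\le1$. Suppose that $\psi$ depends on $\xi$ only within a fixed distance of $z$ and is invariant under simultaneous cell shifts. If $\tau\le L$, there is a number $\bar\psi$, independent of $\xi_0$ and $Z_0$, such that for $Z_0$ in the cell of the origin*
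$$|\mathbb E\psi(Z_\tau,\xi_\tau)-\bar\psi|\le C\tau^{-c_0}+\mathrm{err}.$$
*Here $c_0>0$ does not depend on $\varepsilon$.*

**Proposition 5.5 (Influence of One Transition).** *Let $g$ depend on a finite set $\Lambda$ of stations and change by at most $C(1+\xi(\Lambda))$ when a bike is added. Let $F$ be the sum of its cell shifts over $\mathbb T$. Let $\xi$ be an admissible configuration with any one bike deleted, and let $|z-z'|\le C$. Then*
$$|F_\tau(\xi\oplus z')-F_\tau(\xi\oplus z)|\le C(1+\tau)^{-1/2-c}+W_z ,$$
*where $W_z$ does not depend on the deleted bike and has all moments $O((1+\tau)^{-\infty})$. In the periodic regime this holds for every $\tau\ge0$.*

*Proof of Theorem 5.1.*

**Finite dimensional distributions.** For $F$ as in Proposition 5.5, consider the martingale $\mathbb E[F(\eta_t)\mid\mathcal F_s]-\mathbb EF(\eta_t)$ for $s\le t$. It tends to $0$ as $s\to-\infty$. Let $r_s(z,z')$ be the rate at which some bike passes from state $z$ to state $z'$, and let $I_{s,t}(z,z')$ be the resulting jump of the martingale. The predictable bracket has density
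$$\sum_{z,z'}r_s(z,z')\,I_{s,t}(z,z')^2. \tag{5.5}$$
The rates have bounded moments. By Proposition 5.5, the expectation of (5.5) is at most $CN(1+t-s)^{-1-2c}$. In particular $\operatorname{Var}F(\eta_t)\le CN$.

Take $F=NY^N(k)$, write $I^k$ for the jumps, and divide the martingale by $\sqrt N$. Its jumps are now at most $2/\sqrt N$. The part accumulated before time $t-\tau_0$ has variance at most $C\tau_0^{-2c}$.

For fixed $s,t$, the function $I^k_{s,t}$ is bounded and quasi-local about $z$. Indeed, a further bike affects (3.4) only if it visits a station visited by the extra bike, and (3.1) makes this superexponentially unlikely in their initial distance. After truncating the rates, Theorem 4.1 shows that (5.5) divided by $N$ converges in $L^1$ to a constant. The same holds for the cross brackets of different pairs $(t,k)$.

Martingales with uniformly vanishing jumps, whose predictable brackets converge in probability to continuous deterministic limits, converge to the Gaussian martingale with those brackets [6, Theorem 7.1.4]. Apply this on bounded time intervals and let $\tau_0\to\infty$. The finite dimensional distributions of $\sqrt N(Y^N-\mathbb EY^N)$ converge to those of a centered Gaussian process with
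$$\operatorname{Cov}(D_t(k),D_{t'}(k'))=\frac1{q^2}\int_{-\infty}^{t\wedge t'}\sum_{z\in\text{cell}}\sum_{z'}\nu_s\big[r_s\,I^k_{s,t}\,I^{k'}_{s,t'}(z,z')\big]\,ds, \tag{5.6}$$
where the jumps are computed on $\mathbb Z^2$.

**Tightness.** Decompose $\sqrt N(Y^N-\mathbb EY^N)$ by Dynkin's formula. The bracket of the martingale part has bounded density. The drift of $NY^N(k)$ is a sum of cell shifts of a linear combination, with bounded coefficients, of functions $\mathbf 1\{X_x=j\}$ and $U_y\mathbf 1\{X_x=j\}$. Its variance is at most $CN$ by the bound above. So the scaled and centered drift is bounded in $L^2$.

It follows that the increment over a time $\delta$ after any bounded stopping time has second moment $O(\delta)$. Aldous' criterion [1] gives tightness. The limit is continuous because the jumps vanish.

**Centering.** It remains to prove (5.1). By (5.3), and by (3.3) for $t-s>N^2$, formula (5.5) gives $\operatorname{Var}F(\eta_t)\le CN\log N$ for every $\mathbb T$-Lipschitz $F$.

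Consider the torus of side $2L$ with $4M$ bikes. Let $\tau=L^{2-c}$, with $c<\frac12$ as in Proposition 5.5. At time $t-\tau$, let $\xi$ be the periodic extension of $\eta$, and let $\xi'$ be the periodic regime of the larger torus.

Apply the variance bound to Fourier modes of the bike counts. For $k\neq0$ it gives $\mathbb E|\hat\xi(k)-\hat\xi'(k)|^2\le CN\log N$. The exceptions are the at most $q^2$ frequencies of the station pattern, where $|k|$ is bounded below and the bound is $CN^2$. For every $1$-Lipschitz function $f$ of position, Parseval's identity gives
$$\Big|\sum_xf(x)(\xi(x)-\xi'(x))\Big|^2\le C\sum_{k\ne0}\frac{|\hat\xi(k)-\hat\xi'(k)|^2}{|k|^2}.$$
The right side has expectation at most $CN^2\log^2N$. By Kantorovich duality, the bikes of $\xi$ and $\xi'$ can be matched with expected total distance at most $CN\log N$.

We pass from $\xi$ to $\xi'$ in three stages. First undock the bikes one by one. Then move each bike to its partner's position at an independent uniform time $u\in[0,1]$. Finally dock the required bikes one by one. Given $\xi$ and $\xi'$, the count in a rectangle $B$ at time $u$ is a sum of independent indicators with mean $(1-u)\xi(B)+u\xi'(B)$. By Bernstein's inequality, every intermediate configuration is $(\beta_0/2)$-spread.

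Split each move into unit steps and apply Proposition 5.5. Since $\tau\ge L$, the variable $\max_zW_z$ has moments $O(L^{-\infty})$. The expected empirical measures at time $t$, starting from $\xi$ and from $\xi'$, therefore differ by at most
$$C\tau^{-1/2-c}\log N+O(L^{-\infty})\le CL^{-1-c/2}.$$

Starting from $\xi$, this expectation is $\mathbb EY_t^N+O(L^{-\infty})$. Indeed, by (3.1) we may delete, on either torus, the bikes farther than $L/10$ from a given station. The remaining bikes stay within $L/4$ of it, where the two systems agree. Both steps have error $O(L^{-\infty})$.

Sum these bounds over the tori of sides $2^jL$, which all have density $\gamma_N$. By Theorem 4.1, $\mathbb EY_t^N$ is within $CL^{-1-c/2}$ of the limit at density $\gamma_N$. The Lipschitz dependence on $\gamma$ now gives (5.1). ∎

## 6 Extension to Spatial Fluctuations

The mean number of trips per station per period, including trips caused by full stations, is
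$$\theta(\gamma)=\frac\mu{q^2}\sum_{x\in\text{cell}}\int_0^1\nu_t(U_x)\,dt .$$
For smooth $f$ with mean zero on the unit torus, define
$$\mathcal Z^N_\sigma(f)=\frac1{\sqrt N}\sum_xf(x/L)\,\big(\eta_{N\sigma}(x)-\gamma_N\big),\qquad \mathcal A=\tfrac12\nabla\cdot\Gamma\nabla .$$

**Theorem 6.1.** *Under Assumption 3.1, $\theta$ is continuously differentiable on $(0,\infty)$ and $\theta'=v>0$. The finite dimensional distributions of $\mathcal Z^N$ converge to those of the stationary Ornstein–Uhlenbeck field with*
$$\operatorname{Cov}\big(\mathcal Z_\sigma(f),\mathcal Z_{\sigma'}(g)\big)=\frac{\theta(\gamma)}{\theta'(\gamma)}\,\big\langle f,\,e^{|\sigma-\sigma'|\theta'(\gamma)\mathcal A}g\big\rangle .$$

*Proof.* If $\gamma'$ is close to $\gamma$, Proposition 5.2 applies to systems of density near $\gamma'$ with both $v(\gamma)$ and $v(\gamma')$. Hence $v$ is continuous.

Start from Poisson$(u)$ numbers of riding bikes. An extra bike adds exactly $n(T)$ trips by time $T$. The derivative of a Poisson expectation in the intensity is the expected effect of adding a point [16, Chapter 19]. So the derivative in $u$ of the expected number of trips per station is $\mathbb En(T)$, averaged over the starting station. Integrate in $u$, divide by $T$, and let $N\to\infty$ and then $T\to\infty$. Proposition 5.2 and the convergence $g_n\to\nu_t(g)$ in Theorem 4.1 give $\theta(\gamma')-\theta(\gamma)=\int_\gamma^{\gamma'}v(u)\,du$.

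The mean of $\eta_t(x)-\gamma_N$ is invariant under cell shifts and sums to zero on each cell. Since $f$ is smooth, $\mathbb E\mathcal Z^N_\sigma(f)\to0$.

Now use (5.5) with $F=\sum_xf(x/L)\xi(x)$. For a transition $z\to z'$ occurring a time $Nu$ before the observation, the jump is
$$I=\mathbb E\langle w_{Nu},f(\cdot/L)\rangle,\qquad w_0=\delta_{z'}-\delta_z .$$
We have $\|LI\|_{L^4}\le Ce^{-cu}$. For $u\le1$, subtract $f(z/L)$ and use (5.3) with horizon $Nu$, or (3.1) if $Nu<1$. For $u>1$, use (5.3) up to time $N$ and then the exponential decay in Lemma 3.2.

To identify $LI$, put $f_u=e^{uv\mathcal A}f$, fix $0<\delta<u$, and take horizon $Nu$. By (5.2), an extra bike at $y$ at time $\delta N$ has expected terminal value $f_{u-\delta}(y/L)+o(1)+\mathrm{err}$, uniformly in $y$. By (5.3), centered at $z$,
$$\mathbb E\|w_{\delta N}\|_{[\sqrt{\delta N}]}\le C/(\sqrt\delta L)+\mathrm{err}.$$
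The measure $w_{\delta N}$ has mass $0$ and first moment $z'-z$ exactly. A Taylor expansion gives
$$LI=(z'-z)\cdot\nabla f_{u-\delta}(z/L)+O(\sqrt\delta)+o(1)/\sqrt\delta+\mathrm{err}.$$
Thus $LI-(z'-z)\cdot\nabla f_u(z/L)\to0$ in $L^4$.

In the variable $u$, the bracket density of the normalized martingale is therefore
$$\frac1N\sum_x\mu U_x\,(\nabla f_u\cdot\Gamma\nabla f_u)(x/L)+o(1)\quad\text{in }L^1 .$$
Apply Theorem 4.1 on small macroscopic squares and integrate over the period. After integration in $u$, this replaces $\mu U_x$ by $\theta$. For $\sigma\le\sigma'$, the total cross bracket tends to
$$\theta\int_0^\infty\langle\nabla f_u,\Gamma\nabla g_{u+\sigma'-\sigma}\rangle\,du=\frac\theta v\,\langle f,g_{\sigma'-\sigma}\rangle .$$
The martingale central limit theorem finishes the proof as before. ∎

## 7 Applied and Practical Value

Theorem 5.1 justifies Gaussian confidence bands of width proportional to $N^{-1/2}$ around the daily curve $y_t$ in this spatial model. By Section 3.2, they apply to any initial allocation of bikes after a time of order $N\log N$.

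Theorem 6.1 ties the variability of the fleet to the curve of mean trips against fleet size. The ratio $\theta/\theta'$ gives the variance of large-scale imbalances, and $\theta'$ sets the rate at which they disappear. For constant demand, the variance formula is the usual identity for a product form law. The theorem shows that it remains exact under daily cycles of any amplitude.

## 8 Conclusion

The central limit theorem for the empirical measure holds in the periodic steady state of a planar system with short trips. We do not obtain closed forms for $y_t$ or for the covariance (5.6).

Our energy inequality uses exponential trip times and symmetric, positive definite routing, and our proof of (3.3) uses dimension two. Removing these restrictions is open. It would also be interesting to allow station patterns that vary on the scale of the city, and customers who walk to a nearby station when their own is empty.

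## Appendix

### A.1 Proof of Lemma 3.2

**Releases.** Call $u$ a release time of $x$ if $X_x(u)=K_x$ or a customer finds $x$ empty at time $u$. We claim that, given the past, $x$ has a release time in $[t,t+2]$ with probability at least $c$.

Let $t^*$ be the first time from $t$ onward at which at least $K_x$ bikes are riding from stations $y$ with $p(x-y)>0$. Before $t^*$, bikes reach $x$ at rate at most $\mu K_x$, even conditionally on all customer arrivals. So with probability at least $c$, at least $K_x$ customers visit $x$ in $(t,t+1]$ and no bike reaches it before $t^*\wedge(t+1)$. On this event, either there is a release or $t^*\le t+1$. After $t^*$, with probability at least $c$, those $K_x$ bikes all reach $x$ within unit time while no customer comes, and then $x$ is full. This proves the claim.

**Energy.** Let $w_t=w_0\mathcal K_{0,t}$ with $\|w_0\|_1\le2$. Write $a,b$ for its docked and riding parts, and $\bar w=a+b$. Then $\partial_t\bar w=-\mu(I-P)b$. At stations that are not full, $\partial_ta=\mu Pb$, and $a(x)$ is reset to zero at each release time of $x$.

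For $R\ge1$, put $G_R=(I-P+R^{-2})^{-1}$ and
$$\mathcal E_R(w)=\langle\bar w,PG_R\bar w\rangle+\|a\|_2^2 .$$
Then $0\le\mathcal E_R(w)\le CR^2\|w\|_2^2$. On differentiating, the terms $\langle a,Pb\rangle$ cancel:
$$d\mathcal E_R=-2\mu\langle b,Pb\rangle\,dt+2\mu\langle R^{-2}G_R\bar w,Pb\rangle\,dt-\sum_{x\text{ released}}a_{t-}(x)^2 .$$
We have $\langle b,Pb\rangle\ge c\|b\|_2^2$. Since $1-\hat p(k)\ge c|k|^2$ on $[-\pi,\pi]^2$, we also have $\|R^{-2}G_R\bar w\|_2^2\le CR^{-2}$.

If the first release of $x$ after $t$ occurs at $u\le t+2$, then
$$a_t(x)^2\le2a_{u-}(x)^2+C\int_t^{t+2}(Pb_s)(x)^2\,ds .$$
The variable $a_t(x)$ is determined by the past. So the claim bounds $\mathbb E\|a_t\|_2^2$ by $C$ times the expected dissipation in $[t,t+2]$. Altogether,
$$\mathbb E\mathcal E_R(w_t)+c\int_s^{t-2}\mathbb E\|w_u\|_2^2\,du\le\mathbb E\mathcal E_R(w_s)+C(t-s)R^{-2}, \tag{A.1}$$
where the integral is omitted if $t<s+2$.

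**Proof of (3.2).** Let $e_j=\mathbb E\mathcal E_{2^j}(\rho^z_{4^j})$. In two dimensions,
$$\mathcal E_{2R}-\mathcal E_R\le C\int\frac{R^{-2}\,dk}{(|k|^2+R^{-2})^2}\le C .$$
So (A.1) with $R=2^{j+1}$ gives
$$e_{j+1}+c\int_{4^j}^{4^{j+1}-2}\mathbb E\|\rho^z_u\|_2^2\,du\le e_j+C .$$
For each $u$ in this interval, (A.1) also gives $e_{j+1}\le C4^j\,\mathbb E\|\rho^z_u\|_2^2+C$. Hence $(1+c)e_{j+1}\le e_j+C$, and $(e_j)$ is bounded. Now (3.2) follows from (A.1). On $\mathbb T$, Fourier sums replace the integrals, with the same bounds for $R\le CL$.

**Proof of (3.3).** Let $d(z,z')=1+|z-z'|$, let $R$ be a power of two in $[d,2d]$, and let $w=\rho^z-\rho^{z'}$. We have just shown that $\mathbb E\mathcal E_R(w_{R^2})\le C$. By (3.1), the Fourier transform of $\bar w_{R^2}$ is bounded by $C\min(1,R|k|)$. Therefore
$$(\mathcal E_\infty-\mathcal E_R)(w_{R^2})\le C\int\frac{\min(1,R^2|k|^2)\,R^{-2}}{|k|^2(|k|^2+R^{-2})}\,dk\le C .$$
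Letting the cutoff tend to infinity in (A.1) gives $\int_{R^2}^\infty\mathbb E\|w_t\|_2^2\,dt\le C$. So some $t\in[R^2,AR^2]$ satisfies $t\,\mathbb E\|w_t\|_2^2\le C/\log A$.

For any $A'\ge1$, the Cauchy–Schwarz inequality and (3.1) give $\|w_t\|_1\le CA'\sqrt t\,\|w_t\|_2+C/A'^2$. The norm $\|w_t\|_1$ is non-increasing. Choosing $A'$ and then $A$ large, we obtain $\mathbb E\|w_{AR^2}\|_1\le1/32$.

Let $\Xi$ couple the positive and negative parts of $w_{AR^2}$. Its expected mass is at most $1/64$, and $\langle\Xi,d\rangle\le C\sqrt A\,d(z,z')$. For small $\alpha$, Hölder's inequality gives $\mathbb E\langle\Xi,d^\alpha\rangle\le d(z,z')^\alpha/4$.

Let $H$ be the supremum of $t^{\alpha/2}d(z,z')^{-\alpha}\mathbb E\|w_t\|_1$ over all starting times, configurations, pairs $z,z'$, and $t\le t_{\max}$. For $t\le2AR^2$ the expression is bounded by a constant. For larger $t$, the Markov property at time $AR^2$ bounds it by $2^{\alpha/2}H/4\le H/2$. Hence $H\le C$ for every $t_{\max}$.

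On $\mathbb T$ we have $d\le CL$. So the expected norm of any measure of mass zero is halved in time $CN$, which gives the exponential factor. ∎

### A.2 Proof of Proposition 4.2

Put $\kappa=\alpha/4$ and $\chi_0=\alpha^2/16$. For large $R\le L$, partition $\mathbb T$ into rectangular blocks with sides of order $r=R^{1-\kappa}$. Let $Q_R$ be the union of the blocks meeting the ball of radius $R\log^2R$ about a fixed station. Define the excess and deficit
$$V^\pm_R(\xi,k)=\sum_{B\subset Q_R}(\xi(B)-k|B|)^\pm .$$

**Step 1.** Suppose that $\xi$ has at most $R^2\log^5R$ bikes, $0\le k\le2\gamma$, and $R^2\le t\le8R^2$. We claim that
$$\mathbb EV^\pm_{R/2}(\xi_t,k)\le V^\pm_R(\xi,k)+R^{2-2\chi_0}. \tag{A.2}$$

Apply the one-sided form of (3.5), with $Q=Q_{R/2}$, $Q'=Q_R$, and $\zeta$ Poisson of density $k$. The first term is $O(R^{2-\kappa\alpha}\log^5R)$. The second has expectation at most $V_R^\pm(\xi,k)+CR^{1+\kappa}\log^4R$. The third has expectation $O(R^{-\infty})$.

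It remains to bound $\mathbb EV^\pm_{R/2}(\zeta_t,k)$. By shift invariance, $\mathbb E\zeta_t(B)=k|B|+O(r)$. Bikes starting outside $Q_R$ contribute $O(R^{-\infty})$, so delete them. By (3.6), the expected variance of $\zeta_t(B)$ given $\zeta_0$ is $O(R^{4-2\alpha}\log^4R)$. Its conditional mean changes by at most $1$ when a bike is added, so it has variance at most $k|Q_R|$ by the Poisson Poincaré inequality [16, Chapter 18]. Summing the standard deviations over $O(R^{2\kappa}\log^4R)$ blocks gives $O(R^{2-\alpha/2}\log^6R)$. This proves (A.2).

**Step 2.** Fix $\chi\in(0,\chi_0]$ and put $h=R^{-\chi/2}$. Suppose that $\xi$ is supported in $Q_R$ and that $V^\pm_R(\xi,k_\pm)\le R^{2-\chi}$ for both signs, where $k_\pm\in[\gamma/2,3\gamma/2]$. We claim that, with probability $1-O(R^{-\infty})$,
$$V^\pm_{R/4}(\xi_{3R^2},k_\pm\pm h)\le(R/4)^{2-\chi}. \tag{A.3}$$

The configuration has $O(R^2\log^4R)$ bikes. Remove (for $+$) or add (for $-$) $m\le2R^{2-\chi}$ bikes to obtain $\xi^\circ$ with $V_R^\pm(\xi^\circ,k_\pm)=0$. Build the larger system from the smaller one with $m$ successive extra bikes, and let $J_t(B)$ count those in $B$. Since $(J-h|B|)^+\le J^2/(h|B|)$,
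$$V^\pm_{R/2}(\xi_t,k_\pm\pm h)\le V^\pm_{R/2}(\xi^\circ_t,k_\pm)+\frac1h\sum_B\frac{J_t(B)^2}{|B|}.$$

Let $\rho^i_t$ be the law of the $i$th extra bike given the smaller system and the earlier extra bikes. The variables $\mathbf 1\{Z^i_t\in B\}-\rho^i_t(B)$ are martingale differences in $i$. Hence
$$\mathbb E\sum_B\frac{J_t(B)^2}{|B|}\le C\,\mathbb E\Big\|\sum_i\rho_t^i\Big\|_2^2+\frac{Cm}{r^2}.$$
By (3.2) and Minkowski's inequality, this is at most $CR^{2-2\chi}$ for some $t\in[R^2,2R^2]$.

Apply (A.2) to $\xi^\circ$ up to this time. Then apply it at scale $R/2$ to $\xi_t$ for the remaining time $3R^2-t$. The left side of (A.3) thus has expectation at most $CR^{2-3\chi/2}$. Since $3\chi<2\alpha$, the bound (3.6) gives (A.3).

**Step 3.** Suppose that $V^\pm_{R_0}(\xi,\gamma_N)\le R_0^{2-\chi}$ with probability $1-O(R_0^{-\infty})$, and that $\mathbb E\xi(x)\le C$ for all $x$. Iterate Step 2 with $R_j=4^{-j}R_0$ for $j<j^*$.

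At stage $j$, set aside the bikes outside $Q_{R_j}$ and treat them as extra bikes. For $j\ge1$ at most $R_j^3$ are set aside, and for $j=0$ they have bounded mean density. The remaining time is at most $4R_j^2$. By (3.1), the probability that any of them reaches $Q_{R_{j^*}}$ is $O(R_j^{-\infty})$.

The levels $k_\pm$ move by $O(R_{j^*}^{-\chi/2})$ in total. Let $B$ be a rectangle containing the fixed station, with sides at most $8R_{j^*}$. Approximate it from inside and outside by blocks. At the final time, with probability $1-O(R_{j^*}^{-\infty})$, its count differs from $\gamma_N|B|$ by at most $CR_{j^*}^{2-\chi/2}$.

For (a), take $R_0=L$ and $\chi=\chi_0$, and start the iteration so that it ends at the desired time. By (3.6), each block count at scale $L$ is within $L^{2-3\alpha/4}$ of its mean with probability $1-O(L^{-\infty})$. There are $O(L^{\alpha/2})$ blocks, so the initial bound holds.

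For (b), take $\chi=\min(\chi_0,\beta_0/4)$. The initial bound then holds at every scale. Consider a time $t\le N$ and a rectangle with sides at most $R$.

- If $R\le\sqrt t$, choose $j^*$ and $R_0$ with $3\sum_{j<j^*}R_j^2=t$ and $R/8\le R_{j^*}\le R$.
- If $\sqrt t<R\le t$, cut the rectangle into pieces with sides at most $\sqrt t$, and note that $\sqrt t\ge\sqrt R$.
- If $t<R$, then by (3.1) no bike visiting the rectangle moves more than $R^{2/3}$, except with probability $O(R^{-\infty})$. Compare with the initial counts in a slightly larger and a slightly smaller rectangle. ∎

### A.3 Proof of Proposition 5.2

**The stationary environment.** First take the environment on $\mathbb Z^2$ started from $\nu_0$, with law $\mathbf P$. It is invariant under cell shifts and integer time shifts. By Theorem 4.1 and locality, it is ergodic under cell shifts.

At each integer time $j$, shift the environment by $j$ in time and to the cell of $Z_j$ in space. Together with the state of $Z_j$ within its cell, this is a Markov chain. Let $\mathbf Q_T$ be the average of its laws over $T\le j<2T$.

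Given the environment, the extra bike keeps its position for a unit time with probability at least $e^{-\mu}$. So (3.2) gives $\sum_{T\le j<2T}\mathbb E\|\rho^z_j\|_2^2\le C$. Restrict to $|Z_j|\le A\sqrt T$ and use the Cauchy–Schwarz inequality. For any event $E$ of the environment,
$$\mathbf Q_T(E)\le CA^{-2}+CA\,\mathbf P(E)^{1/2}.$$
The densities of the $\mathbf Q_T$ are thus uniformly integrable. A subsequence converges setwise to an invariant law whose environment marginal is absolutely continuous with respect to $\mathbf P$. By Birkhoff's theorem, $n(t)/t$ converges with positive probability for some initial state.

Let $h_j(z)$ be the probability, given the environment and $Z_j=z$, that $\limsup n(t)/t$ exceeds a fixed number. By the Markov property,
$$|h_0(z)-h_0(z')|\le\|\rho^z_j-\rho^{z'}_j\|_1 .$$
By (3.3), $h_0$ does not depend on $z$. By ergodicity it is a constant, and by stationarity every $h_j$ equals that constant. Lévy's zero-one law shows that the constant is $0$ or $1$. The same argument applies to the lower limit.

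Hence $n(t)/t$ converges almost surely, from every state, to a constant $v$. The convergence holds in $L^1$ because $n(t)\le\Pi(t)$. The release estimate of Section A.1 gives $v>0$.

**Flat environments.** Let $\phi_t(z,\xi)$ be $\mathbb E|n(\ell)/\ell-v|$ for an extra bike started from $z$ in $\xi$ at time $t$. It is bounded by $2\mu$. For fixed $\ell$ it is quasi-local about $z$, by (3.1). Averaging over windows of length $\ell$ gives
$$\mathbb E\Big|\frac{n(T)}T-v\Big|\le\frac1T\int_0^T\mathbb E\phi_t(Z_t,\xi_t)\,dt+\frac{C\ell}T .$$
Discard the times $t<T/A$ and the positions with $|Z_t-Z_0|>A\sqrt T$, at a cost $C/A$. By (3.2), the rest of the average is at most
$$C\sqrt{\log A}\,\Big(\frac1{T^2}\int_{T/A}^T\sum_{|y-Z_0|\le A\sqrt T}\mathbb E\phi_t(y,\xi_t)^2\,dt\Big)^{1/2}.$$

Apply (3.5) to the inner sum, with $r=T^{1/2-\beta/8}$ and $Q'$ of radius $\sqrt T\log^2T$. By flatness and Proposition 4.2(a), replacing $\xi_t$ by $\eta_t$ changes that sum by $o(T)$. By Theorem 4.1, the upper limit of the expression in parentheses is then at most
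$$CA^2\int_0^1\max_y\nu_t\big[\phi_t(y,\cdot)^2\big]\,dt .$$
This tends to $0$ as $\ell\to\infty$, by the first part. Choose $A$ large, then $\ell$, and then $T_0$ and $N$. ∎

### A.4 Proof of Proposition 5.3

Put $R_j=A^j\tau^\varepsilon$, where $A$ is a large constant. Consider scales $R=R_j$ and $R'=AR$, and a time step of length $T\in[R'^2/2,R'^2]$ before the horizon. We may assume that $\tau$ is large.

**Proof of (5.3).** Split the kernel of the step into its two halves, $\mathcal K=\mathcal K^{(1)}\mathcal K^{(2)}$. Let $g_y$ be the Gaussian law with mean $y$ and covariance $v\Gamma T/2$, rounded to the lattice and labelled riding. Let $\nabla g$ be its derivative in $y$ at $0$.

Suppose that $|y|\le R'$. The walk $S$ is independent of the environment. So (5.2) and the central limit theorem for $S$ show that the expected $1$-Wasserstein distance between $\delta_y\mathcal K^{(1)}$ and $g_y$ is at most $o(1)R'+\mathrm{err}$. Apply (3.3) to the second half of the step, with Jensen's inequality:
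$$\mathbb E\|\delta_y\mathcal K-g_y\mathcal K^{(2)}\|_1\le o(1)+\mathrm{err}.$$
The Cauchy–Schwarz inequality and the fourth moments from (3.1) give the same bound in the norm $\|\cdot\|_{[R']}$.

The kernel $\mathcal K^{(2)}$ is bounded in this norm. Also $\|\nabla g\|_{[R']}\le C/R'$ and $\|g_y-g_0-y\cdot\nabla g\|_{[R']}\le C|y|^2/R'^2$. Therefore
$$\mathbb E\big\|\delta_y\mathcal K-(g_0+y\cdot\nabla g)\mathcal K^{(2)}\big\|_{[R']}\le C|y|^2/R'^2+o(1)+\mathrm{err}.$$
For $|y|>R'$ this holds as well, since each term has norm $O(|y|^2/R'^2)$.

Sum against a measure $w$ with mass zero and first moment $\mathfrak m$:
$$\mathbb E\|w\mathcal K\|_{[R']}\le C|\mathfrak m|/R'+\big(C_1A^{-2}+o(1)+\mathrm{err}\big)\|w\|_{[R]},$$
where $C_1$ does not depend on $A$. Fix $A$ with $A^\varepsilon\ge2C_1$.

Mass and first moment are conserved, so we can iterate at the times $0,R_1^2,R_2^2,\dots$. The successive norms are bounded deterministically by (3.1). We obtain
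$$\mathbb E\|w_{R_j^2}\|_{[R_j]}\le C|\mathfrak m|/R_j+C(R_0/R_j)^{2-\varepsilon}+\mathrm{err}.$$
Between these times the norm grows by at most a constant factor. Since $(R_0/\sqrt t)^{2-\varepsilon}\le\tau^{3\varepsilon}/t$, this proves (5.3). The case $t<R_1^2$ is immediate.

**Proof of (5.4).** Run two conditionally independent copies of the extra bike in one environment, and let $\bar Z$ be the difference of their positions. Then $\mathbb E\|\rho_t^z\|_2^2\le\mathbb P(\bar Z_t=0)$.

Put $\varphi_R(y)=(1+|y|/R)^{-3}$. We claim that over one step, starting from difference $y$ with both bikes within $\tau/2$ of the origin,
$$\mathbb E\varphi_R(\bar Z_T)\le\big(CA^{-2}+o(1)\big)\varphi_{R'}(y)+\mathrm{err}.$$

If $|y|\le A^2R'$, then (5.2) lets us replace the increment by a Gaussian of scale $R'$, with error $o(1)+\mathrm{err}$. The function $\varphi_R$ has integral $CR^2$. Splitting its Gaussian average at distance $|y|/2$ from the origin bounds that average by $CA^{-2}\varphi_{R'}(y)$.

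If $|y|>A^2R'$, the fourth moment of the increment gives the bound $C(R/|y|)^3+C(R'/|y|)^4\le CA^{-2}\varphi_{R'}(y)$. This proves the claim.

Enlarge $A$ if necessary and iterate over the times $\dots,t-R_2^2,t-R_1^2,t$. This gives $\mathbb E\varphi_{R_0}(\bar Z_t)\le C(R_0/\sqrt t)^{2-\varepsilon}+\mathrm{err}$, which implies (5.4). ∎

### A.5 Proof of Proposition 5.4

We may assume that $\tau$ is large. We may also assume that $\xi_0$ is $\tau^\varepsilon$-flat at every station within distance $\tau$, since otherwise $\pi(\xi_0)=1$. Put
$$u_s(z,\xi)=\mathbb E[\psi(Z_\tau,\xi_\tau)\mid Z_s=z,\ \xi_s=\xi].$$
Choose $s_0\in[\sqrt\tau,\sqrt\tau+1)$ such that $m=\tau-s_0$ is an integer, and let $s_j=s_0+j$. Let $o$ be the riding state at the origin, and define $\bar\psi=\mathbb Eu_{s_0}(o,\eta_{s_0})$.

By (3.1) and (3.3), moving the extra bike to $o$ at time $s_0$ changes its expected terminal value by $O(\tau^{-\alpha/4})$. So it suffices to compare $\mathbb Eu_{s_0}(o,\xi_{s_0})$ with $\bar\psi$.

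**Coupling the environments.** Let $Q$ be the ball of radius $3\sqrt\tau\log^2\tau$, and put $c_1=\min(\alpha,\beta)/10$. Apply (3.5) over $[0,s_0]$, with $r=\tau^{1/8}$ and $Q'$ of twice the radius of $Q$. By Kantorovich duality, we can couple $\xi_{s_0}$ and $\eta_{s_0}$ so that their expected $\ell^1$ distance on $Q$ is at most $C\tau^{1-c_1}$.

From time $s_0$, run their common part as one system and treat all other bikes as extra bikes for the respective systems. Call these the surplus bikes. Each system is Markov in the joint filtration, and they agree at every station with no surplus bike.

Let $\mathcal D_j$ be the set of states $y$, with $|y|\le\sqrt\tau\log^2\tau$, such that some surplus bike comes within $\log^2\tau$ of $y$ during $[s_j,s_{j+1}]$. By (3.1) and flatness, surplus bikes starting outside $Q$ contribute $O(\tau^{-\infty})$ to its expected size. Hence
$$\mathbb E|\mathcal D_j|\le C\tau^{1-c_1}\log^4\tau .$$

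Let $\mathcal K_j$ and $\mathcal K'_j$ be the kernels over $[s_j,s_{j+1}]$ in the environments $\xi$ and $\eta$. Put $\rho'_j=\delta_o\mathcal K'_0\cdots\mathcal K'_{j-1}$. By (5.4) in the periodic regime and the Cauchy–Schwarz inequality,
$$\mathbb E\rho'_j(\mathcal D_j)+\mathbb E\rho'_{j+1}(\mathcal D_j)\le C\tau^{(1-c_1)/2+2\varepsilon}(1+j)^{-1/2}. \tag{A.4}$$
By (3.1), the mass of $\rho'_j$ beyond distance $\sqrt\tau\log^2\tau$ is $O(\tau^{-\infty})$.

**Comparing the extra bikes.** The Markov property gives the telescoping identity
$$\mathbb E\langle\rho'_m,u_\tau(\cdot,\xi_\tau)\rangle-\mathbb Eu_{s_0}(o,\xi_{s_0})=\sum_{j<m}\mathbb E\big\langle\rho'_j(\mathcal K'_j-\mathcal K_j),\,u_{s_{j+1}}(\cdot,\xi_{s_{j+1}})\big\rangle .$$
The first term on the left differs from $\bar\psi$ by at most $2\mathbb E\rho'_m(\mathcal D_{m-1})+O(\tau^{-\infty})$.

Fix $y$ with $|y|\le\sqrt\tau\log^2\tau$. If $y\notin\mathcal D_j$, then $\|\delta_y(\mathcal K'_j-\mathcal K_j)\|_1=O(\tau^{-\infty})$, because the environments agree near $y$.

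In every case $\delta_y(\mathcal K'_j-\mathcal K_j)$ has mass zero and bounded second moment about $y$. Its first moment is also zero, because the position is a martingale in both environments. This measure is known at time $s_{j+1}$. So (5.3) with $\mathfrak m=0$ bounds its pairing with $u_{s_{j+1}}$ by $C\tau^{3\varepsilon}/(m-j)+\mathrm{err}$.

By (A.4), the telescoping sum is at most
$$C\tau^{(1-c_1)/2+5\varepsilon}\sum_{j<m}\frac1{\sqrt{1+j}\,(m-j)}+\mathrm{err}\le C\tau^{-c_1/2+6\varepsilon}+\mathrm{err}$$
in absolute value. For any $\varepsilon\le c_1/32$, this proves the proposition with $c_0=c_1/4$. We fix $\varepsilon=c_1/32$. ∎

### A.6 Proof of Proposition 5.5

By a cell shift, assume that $z$ lies in the cell of the origin. By (3.4), the quantity to bound is $\mathbb E\langle w_\tau,\psi(\cdot,\xi_\tau)\rangle$, where $w_0=\delta_{z'}-\delta_z$. The function $\psi$ has finite range and grows at most linearly in the local number of bikes.

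By Proposition 4.2, local bike counts have bounded moments of every order. Also, for $t\le\tau$,
$$|w_t(y)|\le2\,\mathbb P(\Delta_\tau\ge|y|-C),$$
and these deterministic bounds sum to $O(1+\tau)$. This proves the result for bounded $\tau$. For large $\tau$, it shows that truncating $\psi$ at $\pm\tau^\varepsilon$ causes an error with moments $O(\tau^{-\infty})$. The error can be bounded using the system with the deleted bike restored.

If $\tau>N^2$, the exponential factor in Lemma 3.2 finishes the proof. Otherwise put $\tau'=\tau^{1/4}\le L$. Let $u(y,\xi)$ be the expected truncated value of $\psi$ at time $\tau$, starting from $(y,\xi)$ at time $\tau-\tau'$. Since $w$ has mass zero, the quantity to bound is now
$$\mathbb E\big\langle w_{\tau-\tau'},\,u(\cdot,\xi_{\tau-\tau'})-\bar\psi\big\rangle$$
for any constant $\bar\psi$.

Apply Proposition 5.4 with horizon $\tau'$, centered at each $y$. With a suitable $\bar\psi$, the same for all $y$, it gives $|u-\bar\psi|\le C\tau^{\varepsilon-c_0/4}$, up to errors whose moments are $O(\tau^{-\infty})$ by (4.1). These errors can be summed over $y$ with the deterministic bounds above.

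Finally, (5.3) gives $\mathbb E\|w_{\tau-\tau'}\|_1\le C\tau^{-1/2}+\mathrm{err}$. Since $\varepsilon=c_0/8$, the main term is $O(\tau^{-1/2-c_0/8})$. The remaining terms form $W_z$. ∎

## References

1. D. Aldous. Stopping times and tightness. *Ann. Probab.* 6, 1978.
2. S. Armstrong and P. Dario. Quantitative hydrodynamic limits of the Langevin dynamics for gradient interface models. arXiv:2203.14926.
3. M. Avellaneda and F.-H. Lin. Compactness methods in the theory of homogenization II: Equations in non-divergence form. *Comm. Pure Appl. Math.* 42, 1989.
4. S. Bobkov and M. Ledoux. A simple Fourier analytic proof of the AKT optimal matching theorem. *Ann. Appl. Probab.* 31, 2021.
5. T. Brox and H. Rost. Equilibrium fluctuations of stochastic particle systems: the role of conserved quantities. *Ann. Probab.* 12, 1984.
6. S. Ethier and T. Kurtz. *Markov Processes: Characterization and Convergence.* Wiley, 1986.
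7. D. Freedman. On tail probabilities for martingales. *Ann. Probab.* 3, 1975.
8. C. Fricker and N. Gast. Incentives and redistribution in homogeneous bike-sharing systems with stations of finite capacity. *EURO J. Transp. Logist.* 5, 2016.
9. C. Fricker, N. Gast and H. Mohamed. Mean field analysis for inhomogeneous bike sharing systems. *Proc. AofA*, 2012.
10. C. Fricker and D. Tibi. Equivalence of ensembles for large vehicle-sharing models. *Ann. Appl. Probab.* 27, 2017.
11. D. George and C. Xia. Fleet-sizing and service availability for a vehicle rental system via closed queueing networks. *European J. Oper. Res.* 211, 2011.
12. G. Giacomin, S. Olla and H. Spohn. Equilibrium fluctuations for $\nabla\varphi$ interface model. *Ann. Probab.* 29, 2001.
13. M. Jara and O. Menezes. Non-equilibrium fluctuations of interacting particle systems. arXiv:1810.09526.
14. S. Kozlov. The method of averaging and walks in inhomogeneous environments. *Russian Math. Surveys* 40, 1985.
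15. C. Landim and S. Sethuraman. Non-equilibrium fluctuations of gradient exclusion processes in dimension $d\le3$. arXiv:2609.37897.
16. G. Last and M. Penrose. *Lectures on the Poisson Process.* Cambridge University Press, 2017.
17. G. Lawler. Weak convergence of a random walk in a random environment. *Comm. Math. Phys.* 87, 1982.
18. H. Mohamed. A mean-field limit for bike-sharing on a Poisson–Voronoi tessellation. arXiv:2612.42917.
19. A. Naddaf and T. Spencer. On homogenization and scaling limit of some gradient perturbations of a massless free field. *Comm. Math. Phys.* 183, 1997.
20. M. Pierre and D. Schmitt. Blowup in reaction-diffusion systems with dissipation of mass. *SIAM J. Math. Anal.* 28, 1997.
21. S. Tao and J. Pender. A stochastic analysis of bike sharing systems. arXiv:1708.08052.
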